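# Sharp Limits for Fractional Order Primal–Dual Policy Evaluation on Weight-Balanced Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai et al. evaluate a multiagent policy by primal–dual dynamics with Caputo derivatives on an undirected graph. We determine how far this scheme extends to strongly connected directed graphs whose weights are sums of cycles of length at most $m$. When the quadratic local costs share one Hessian, we find the exact set of orders in $(0,2)^2$ that converge on every instance. We then replace the two fractional integrals by arbitrary scalar convolution kernels, chosen without knowing the graph, and allow unequal Hessians whose eigenvalues all lie within a factor $\kappa$ of one another. Let $\kappa_m=\big(\frac{1+\sin(\pi/m)}{1-\sin(\pi/m)}\big)^2$. For $m\ge6$ and $\kappa<\kappa_m$, the largest $p$ for which the error can be $O(t^{-p})$ on every instance is

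$$p^*=\frac4\pi\arccos\Big(\frac{\kappa^{1/4}+\kappa^{-1/4}}2\cos\frac\pi m\Big).$$

Caputo dynamics of order $p^*$ with dual gain $1/4$ attain it. For $m\ge3$ and $\kappa>\kappa_m$, no pair of kernels converges on every instance. These limits concern this primal–dual scheme, on a class that allows arbitrarily small weights and any number of agents and features.

## 1. Introduction

Policy evaluation is a basic step of reinforcement learning [1]. With several agents, private rewards, and a linear model of the value function, it becomes a quadratic problem with a consensus constraint. Dai et al. [2] solve this problem by giving the primal and dual variables Caputo derivatives of orders $\alpha$ and $\beta$. For connected undirected graphs, they state convergence when $\alpha,\beta\in(0,1)$, and when $\alpha\in(1,2)$ and $\alpha+\beta=2$. Their evidence that fractional orders are advantageous is a simulation.

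The integer order version is the dynamics of Wang and Elia [3]. On undirected graphs it already converges exponentially for these costs. Directed graphs are harder. Gharesifard and Cortés [4] showed that it can fail on a weight-balanced graph, and they restored convergence with a gain that depends on the graph. Tegling et al. [5] proved a related loss of stability for second order consensus on growing directed rings. Other architectures, such as that of [6], converge exponentially under suitable initialization and tuning, and our lower bounds do not apply to them.

For fractional dynamics, Cao et al. [7] related the admissible order of plain consensus to the Laplacian spectrum and the number of agents. Peng et al. [8] proved convergence of an adaptive fractional optimization method on directed graphs, and Liang et al. [9] obtained $O(t^{-\alpha})$ bounds for centralized fractional gradient flow. Stability criteria and decay rates for individual fractional linear systems appear in [10–12]. These works do not identify the best rate available to a primal–dual method with memory over a class of directed graphs, or say whether fractional memory attains it.

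This paper answers both questions in the following setting: the costs are quadratic, and the graph is a weighted sum of cycles of length at most $m$.

1. For a shared Hessian and orders in $(0,2)$, the algorithm of [2] converges on every instance exactly when
$$\alpha+\beta\le\frac4m\qquad\text{or}\qquad \alpha=\beta\le\min\Big\{\frac4m,\frac2m+\frac13\Big\}.$$
The case $m=2$ is the setting of [2].
2. For unequal Hessians, $m\ge6$, and $\kappa<\kappa_m$, Caputo dynamics with dual gain $1/4$ achieve the exponent $p^*$. The proof rests on a sharp eigenvalue inequality for $H^{-1}\Lambda^2$, where $H$ is positive definite and $\Lambda$ is sectorial.
3. In the same range, no fixed pair of convolution kernels in this scheme has a larger exponent, and no pair of finite-dimensional filters converges on every instance. Thus fractional memory is optimal, and infinite-dimensional memory is necessary.

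Section 2 sets up the problem. Section 3 proves the convergence results and then the lower bound. Section 4 gives examples, and Section 5 concludes.

## 2. Problem Formulation

### 2.1. Notations

We write $x^*$ for the conjugate transpose of a vector or matrix, $\|\cdot\|$ for the Euclidean and operator norms, and $k*f$ for convolution on $[0,\infty)$. The Laplace transform of a function $f$ of time is $\hat f$. Complex powers are principal. For an integer $m\ge2$ and a real $\kappa\ge1$, put

$$\eta=\frac\pi m,\qquad \varphi=\frac\pi2-\eta,\qquad K=\frac{\kappa^{1/4}+\kappa^{-1/4}}2,$$

and let $S_m=\{re^{i\psi}:r\ge0,\ |\psi|\le\varphi\}$. For $m\ge3$, the inequality $K\cos\eta\le1$ is equivalent to $\kappa\le\kappa_m$, where

$$\kappa_m=\Big(\frac{1+\sin\eta}{1-\sin\eta}\Big)^2 .$$

In that case we define

$$p^*=p^*(m,\kappa)=\frac4\pi\arccos(K\cos\eta).\tag{1}$$

Note that $p^*\le4/m$, with equality exactly when $\kappa=1$.

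### 2.2. Graph Theory

Agent $i$ receives from agent $j$ with weight $a_{ij}\ge0$. Its degree is $\sum_{j\ne i}a_{ij}$, and the Laplacian is given by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. For a directed cycle $C$, let $Q_C$ be the permutation matrix that shifts along $C$ and fixes the other vertices.

**Assumption 1.** The graph is strongly connected, and $L=\sum_Cw_C(I-Q_C)$, where $w_C>0$ and every cycle in the sum has length at most $m$.

Call this class $\mathcal G_m$. The class $\mathcal G_2$ consists of the connected undirected graphs. Every strongly connected weight-balanced graph on $n$ agents belongs to $\mathcal G_n$, because a circulation decomposes into cycles.

The next fact is classical. See [13, 14] for the eigenvalue sector, and [15] for sector conditions obtained from cycle decompositions.

**Lemma 1.** *Under Assumption 1, $v^*Lv\in S_m$ for every complex vector $v$. Conversely, every nonzero $l\in S_m$ is a Laplacian eigenvalue of a weighted ring in $\mathcal G_m$ with $m$ agents and degree $\operatorname{Re}l/(1-\cos2\eta)$.*

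*Proof.* For a cycle of length $k\le m$, the matrix $I-Q_C$ is normal. Its eigenvalues have the form $1-e^{2\pi ij/k}$ and lie in the convex cone $S_m$. This gives the first claim.

The numbers $1-e^{\pm2i\eta}=2\sin\eta\,e^{\mp i\varphi}$ generate $S_m$. Hence $l=a(1-e^{2i\eta})+a'(1-e^{-2i\eta})$ for some $a,a'\ge0$. Take $L=a(I-Q_C)+a'(I-Q_C^T)$ for an $m$-cycle $C$. ∎

### 2.3. Policy Evaluation

In [2], the local cost of agent $i$ is the regularized projected Bellman error

$$f_i(\theta)=\tfrac12\|\widehat A\theta-\widehat b_i\|^2_{\widehat C^{-1}}+\tfrac\rho2\|\theta\|^2=\tfrac12\theta^TH_i\theta-b_i^T\theta+\text{const},\qquad\theta\in\mathbb R^d.$$

Here $H_i=\widehat A^T\widehat C^{-1}\widehat A+\rho I$ and $b_i=\widehat A^T\widehat C^{-1}\widehat b_i$. The matrices $\widehat A,\widehat C$ come from the common states and features, so the Hessian is *shared*. Only $\widehat b_i$ depends on the private rewards.

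Every positive definite shared Hessian occurs for small enough $\rho$. Indeed, independent successive states and centered features give $\widehat A=\widehat C$ when expectations are exact, so that $H_i=\widehat C+\rho I$. Rewards that are linear in the features then produce any $b_i$.

We also allow unequal $H_i$, which arise when agents use their own samples. The target is

$$\theta^\star=\Big(\sum_iH_i\Big)^{-1}\sum_ib_i .$$

**Definition 1.** An instance of $\mathcal P(m,\kappa)$ consists of a graph in $\mathcal G_m$, vectors $b_i\in\mathbb R^d$, and real symmetric matrices with $\mu I\preceq H_i\preceq\kappa\mu I$ for some common $\mu>0$. The number of agents and the dimension $d$ are arbitrary. The instance is *normalized* if $\mu=1$ and all degrees are at most $1$.

## 3. Fractional Order Dynamics on Directed Graphs

Stack the local vectors, put $H=\operatorname{diag}(H_i)$, and write $L$ also for $L\otimes I_d$. We study

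$$\theta=k_1*(b-H\theta-L\theta-L\lambda),\qquad \lambda=k_2*(L\theta).\tag{2}$$

A *kernel* is a real function $k$ with $\int_0^\infty e^{-\sigma t}|k(t)|\,dt<\infty$ for some $\sigma$. By contraction in an exponentially weighted supremum norm, (2) has a unique continuous solution, and this solution has exponential order. As in [4], both equations use $L$, so each agent needs only the messages it receives.

We say that (2) *converges* if $\theta_i(t)\to\theta^\star$ for all $i$. Its *error* is $\max_i\|\theta_i(t)-\theta^\star\|$. Constants in error bounds may depend on the instance.

The kernels $k_1=t^{\alpha-1}/\Gamma(\alpha)$ and $k_2=c\,t^{\beta-1}/\Gamma(\beta)$ give the following Caputo system. The algorithm of [2] is the case $c=1$.

> **Algorithm 1** (orders $\alpha,\beta\in(0,2)$, dual gain $c>0$).
>
> Start from $\theta_i(0)=\lambda_i(0)=0$, with zero initial derivative for any order above $1$. Agent $i$ runs
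> $$\mathscr D^\alpha\theta_i=b_i-H_i\theta_i-(L\theta)_i-(L\lambda)_i,\qquad \mathscr D^\beta\lambda_i=c\,(L\theta)_i .$$

For Algorithm 1 and large $\operatorname{Re}s$,

$$M(s)\hat\theta(s)=\frac bs,\qquad M(s)=s^\alpha I+H+L+cs^{-\beta}L^2.\tag{3}$$

We need a version of the usual root criterion [10–12] that accounts for the kernel of $L$.

**Lemma 2.** *Suppose that Assumption 1 holds and $H\succ0$. If $M(s)$ is invertible for all $s\ne0$ with $\operatorname{Re}s\ge0$, then Algorithm 1 has error $O(t^{-\nu})$, where $\nu=\min\{\alpha,\beta\}$. If $M(s)$ is singular at a point with $\operatorname{Re}s>0$, then $\theta$ is unbounded for some $b$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the consensus space $\ker L$. Balance gives $\Pi L=L\Pi=0$, and $L$ is invertible on the orthogonal complement of $\ker L$.

If $(H\Pi+cL^2)v=b$, then $\Pi H\Pi v=\Pi b$, so $\Pi v=\mathbf 1\otimes\theta^\star$. Taking $b=0$ shows that $H\Pi+cL^2$ is invertible. As $s\to0$ with $|\arg s|<\pi$,

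$$M(s)\big(\Pi+s^\beta(I-\Pi)\big)=H\Pi+cL^2+O(|s|^\nu).$$

Therefore $M(s)^{-1}b=\mathbf 1\otimes\theta^\star+O(|s|^\nu)$ near zero. At infinity, $M(s)=s^\alpha(I+o(1))$.

Under the first hypothesis, compactness now shows that $M$ is invertible on a sector $|\arg s|<\pi/2+2\varepsilon$. On this sector the error transform $F(s)=(M(s)^{-1}b-\mathbf 1\otimes\theta^\star)/s$ is holomorphic, with $\|F(s)\|\le C\min\{|s|^{-1},|s|^{\nu-1}\}$.

A holomorphic function with $sF(s)$ bounded on such a sector is inverted by integrating $e^{st}F(s)/(2\pi i)$ along the rays $\arg s=\pm(\pi/2+\varepsilon)$, joined by a small arc [16, Theorem 2.6.1]. The arc may be shrunk to zero because $\nu>0$. The error is thus at most a constant times

$$\int_0^\infty e^{-rt\sin\varepsilon}r^{\nu-1}\,dr=O(t^{-\nu}).$$

Conversely, suppose that $\theta$ is bounded for every $b$. Then (3) holds throughout $\operatorname{Re}s>0$ by analytic continuation, so $M(s)$ is onto at every such point. ∎

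### 3.1. The Exact Orders for a Shared Hessian

**Theorem 1.** *Let $m\ge2$, $c>0$, and $\alpha,\beta\in(0,2)$. Algorithm 1 converges for all graphs in $\mathcal G_m$, all shared positive definite Hessians, and all $b$ if and only if*

$$\alpha+\beta\le\frac4m\qquad\text{or}\qquad\alpha=\beta\le\min\Big\{\frac4m,\ \frac2m+\frac2\pi\arcsin\min\Big(1,\frac1{2\sqrt c}\Big)\Big\}.\tag{4}$$

*Under (4), the error is $O(t^{-\min\{\alpha,\beta\}})$. Otherwise $\theta$ is unbounded for some instance with $d=1$ on a weighted ring of $m$ agents.*

*Proof.* Diagonalize the shared Hessian and triangularize $L$. Then $\det M(s)$ is a product of factors

$$\chi(s)=s^\alpha+h+l+cl^2s^{-\beta},\qquad h>0,\quad l\in S_m .$$

By Lemmas 1 and 2, it suffices to locate their zeros. If $l=0$, there are none in $\operatorname{Re}s\ge0$, because $\alpha<2$. Now let $l\ne0$, $\psi=\arg l$, and $\vartheta=\arg s\in[-\pi/2,\pi/2]$.

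*Sufficiency of the first condition.* The four terms of $\chi$ have arguments $\alpha\vartheta$, $0$, $\psi$, and $2\psi-\beta\vartheta$. Any two differ by at most $(\alpha+\beta)\pi/2+2\varphi\le\pi$. The argument $0$ differs from each of the others by less than $\pi$. So the terms lie in a closed half-plane through the origin with $h$ in its interior, and their sum is nonzero.

*Sufficiency of the second condition.* Put $g=1/\sqrt c$ and write $s^\alpha/(\sqrt c\,l)=re^{i\zeta}$, where $\zeta=\alpha\vartheta-\psi$. The hypothesis gives

$$|\zeta|<\pi,\qquad |\zeta|+|\psi|\le\pi,\qquad \cos\zeta\ge-g/2 .$$

Suppose that $\chi(s)=0$. Divide by $\sqrt c\,l$ and put $a=h/(\sqrt c\,|l|)>0$. The real and imaginary parts are

$$(r+r^{-1})\cos\zeta+g+a\cos\psi=0,\qquad(r-r^{-1})\sin\zeta=a\sin\psi .$$

Thus $\cos\zeta<0$ and $\sin\zeta\ne0$. It follows that

$$2\ge r+r^{-1}-|r-r^{-1}|=\frac g{|\cos\zeta|}+\frac{a\sin(|\zeta|+|\psi|)}{|\cos\zeta\sin\zeta|}\ge2 .$$

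Equality on the left forces $r=1$, and hence $\psi=0$. The last fraction is then positive, which is a contradiction.

*Necessity.* Suppose first that $\alpha\ne\beta$ and $\alpha+\beta>4/m$. Take $l=re^{-i\varphi}$, $h=r$, and $s=r^{2/(\alpha+\beta)}\xi$. Then

$$r^{-2\alpha/(\alpha+\beta)}\chi(s)=\xi^\alpha+ce^{-2i\varphi}\xi^{-\beta}+(1+e^{-i\varphi})\,r^{(\beta-\alpha)/(\alpha+\beta)} .$$

The last term vanishes as $r\to0$ if $\beta>\alpha$, and as $r\to\infty$ if $\alpha>\beta$. The sum of the other two has a zero with argument $2\eta/(\alpha+\beta)<\pi/2$. By Hurwitz's theorem, $\chi$ has a zero in $\operatorname{Re}s>0$ for suitable $r$.

Now let $\alpha=\beta$ and $l=e^{-i\varphi}$. With $z=s^\alpha$, the equation is $z^2+(h+l)z+cl^2=0$. As $h\to\infty$, one root is asymptotic to $-cl^2/h$, which has argument $2\eta$. If $g<2$, then as $h\to0$ the argument of one root tends to $\eta+\arcsin(g/2)$. If $g\ge2$, the minimum in (4) is $4/m$.

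So whenever (4) fails, some $h>0$ gives a nonzero root with $|\arg z|<\alpha\pi/2$. Then $s=z^{1/\alpha}$ has positive real part. ∎

### 3.2. Unequal Hessians

When the $H_i$ differ, $H$ need not commute with $L$, and the problem no longer splits into scalar modes. The following inequality replaces that splitting. It is sharp, as Step 1 of Lemma 4 will show.

**Lemma 3.** *Let $0<\tau<\pi/2$. Suppose that $\operatorname{Re}(e^{\pm i\tau}v^*\Lambda v)\ge0$ for all $v$ and both signs, and that $H$ is Hermitian with $0\prec\mu I\preceq H\preceq\kappa\mu I$. If $\Lambda^2+zH$ is singular for some $z\ne0$ with argument $\omega\in[-\pi,\pi]$, then*

$$\cos(\omega/2)\le K\cos\tau .$$

*Proof.* Absorb $|z|$ into $H$, so that $z=k^2$ with $k=e^{i\omega/2}$. Take a null vector $x\ne0$ and put $y=\Lambda x$. Then $\Lambda y=-zHx$, so $y\ne0$. Define

$$h=x^*Hx,\qquad Y=\|y\|,\qquad A=x^*\Lambda x=x^*y,\qquad B=y^*\Lambda y=-z\,y^*Hx,$$

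and let $R=\sqrt A\sqrt B/(Y\sqrt h)$. We bound $|R+ik|+|R-ik|$ from both sides.

The Hermitian part of $e^{\pm i\tau}\Lambda$ is positive semidefinite. Also $y^*\Lambda x=Y^2$ and $x^*\Lambda y=-zh$. The Cauchy–Schwarz inequality for this Hermitian part gives

$$\operatorname{Re}(e^{\pm i\tau}A)\operatorname{Re}(e^{\pm i\tau}B)\ge\tfrac14\big|Y^2-e^{i(\omega\pm2\tau)}h\big|^2\ge hY^2\sin^2(\tau\pm\omega/2).$$

For $a,a'$ in the closed right half-plane, $\operatorname{Re}(\sqrt a\sqrt{a'})\ge(\operatorname{Re}a\operatorname{Re}a')^{1/2}$, because $\cos u\cos v\le\cos^2\frac{u+v}2$. Hence $\operatorname{Re}(e^{\pm i\tau}R)\ge\sin(\tau\pm\omega/2)$. Adding the two inequalities yields $\operatorname{Re}R\ge\tan\tau\cos(\omega/2)$. Therefore

$$\begin{aligned}|R+ik|+|R-ik|&\ge\operatorname{Re}\big(-ie^{i\tau}(R+ik)\big)+\operatorname{Re}\big(ie^{-i\tau}(R-ik)\big)\\&=2\sin\tau\operatorname{Re}R+2\cos\tau\cos(\omega/2)\ \ge\ \frac{2\cos(\omega/2)}{\cos\tau}.\end{aligned}\tag{5}$$

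For the upper bound, let $E=yy^*/Y^2$. Then $R^2=-z\,x^*EHx/h$ and $R^2+z=z\,x^*(I-E)Hx/h$. Since $E$ is an orthogonal projector,

$$|R|^2+|R^2+z|\le\frac{\|x\|\,\|Hx\|}h\le\frac{\kappa+1}{2\sqrt\kappa}=2K^2-1 .$$

The second step is Kantorovich's inequality, which follows from $\|Hx\|^2+\kappa\mu^2\|x\|^2\le(1+\kappa)\mu h$. Consequently,

$$\big(|R+ik|+|R-ik|\big)^2=2|R|^2+2+2|R^2+z|\le4K^2 .$$

Together with (5), this proves the claim. ∎

**Theorem 2.** *Let $m\ge3$ and $1\le\kappa<\kappa_m$. Choose $c=1/4$ and $\alpha=\beta$, with $0<\alpha\le p^*$ and $\alpha<1-2/m$. Then Algorithm 1 has error $O(t^{-\alpha})$ on every instance of $\mathcal P(m,\kappa)$.*

*Proof.* Let $s\ne0$ with $\operatorname{Re}s\ge0$, and put $z=s^\alpha$ and $\omega=\arg z$. The gain $1/4$ completes a square:

$$zM(s)=\Lambda^2+zH,\qquad\Lambda=\tfrac12L+zI .$$

Since $|\omega|\le\alpha\pi/2<\varphi$, the point $z$ is interior to $S_m$. By Lemma 1, the numerical range of $\Lambda$ is a compact subset of that interior. So Lemma 3 applies with some $\tau>\eta$. If $M(s)$ were singular, we would have

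$$\cos(\omega/2)\le K\cos\tau<K\cos\eta=\cos(p^*\pi/4)\le\cos(\omega/2).$$

This is impossible, and Lemma 2 gives the result. ∎

### 3.3. A Lower Bound for Every Memory Kernel

We first show that the phases allowed by Lemma 3 are produced by actual networks with local Hessians.

**Lemma 4.** *Let $m\ge3$. Let $\omega_0\in[-\pi,\pi]$ satisfy $\cos(\omega_0/2)<K\cos\eta$ and $|\omega_0|\ne2\eta$. There is $\varepsilon>0$ with the following property. Whenever $P$ and $Z=|Z|e^{i\omega'}$ are complex numbers with*

$$|P|<\varepsilon,\qquad0<|Z|<\varepsilon,\qquad|\omega'-\omega_0|<\varepsilon,$$

*some normalized instance of $\mathcal P(m,\kappa)$ makes $PI+H+L+Z^{-1}L^2$ singular. If $|\omega_0|>2\eta$, a weighted ring of $m$ agents with $d=1$ and $H_i=1$ suffices.*

*Proof.* Suppose that $|\omega_0|>2\eta$. As $\varepsilon\to0$, the roots of $l^2+Zl+Z(1+P)$ are $\pm i|Z|^{1/2}e^{i\omega_0/2}(1+o(1))$. Since $\pi/2-|\omega_0|/2<\varphi$, one of them is a small nonzero element of $S_m$. Lemma 1 supplies the ring.

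Now suppose that $|\omega_0|<2\eta$. Choose a closed interval $\mathcal I$ centered at $\omega_0$, of positive length less than $1$, on which $\cos\eta<\cos(\omega/2)<K\cos\eta$. All estimates below are uniform for $\omega\in\mathcal I$.

*Step 1: an extremal matrix.* Define $r=r(\omega)\in(1,\kappa^{1/4})$ by $(r+r^{-1})\cos\eta=2\cos(\omega/2)$, and set

$$\Lambda=\begin{pmatrix}r\sin\eta&\cos\eta\\-\cos\eta&r^{-1}\sin\eta\end{pmatrix},\qquad D=\begin{pmatrix}r^2&0\\0&r^{-2}\end{pmatrix}.$$

The matrix $D^{-1}\Lambda^2$ has determinant $1$ and trace $2-(r+r^{-1})^2\cos^2\eta=-2\cos\omega$. Hence there is a unit vector $\xi\in\mathbb C^2$ with

$$\Lambda^2\xi=-e^{i\omega}D\xi .\tag{6}$$

Since $(\Lambda^2)_{12}\ne0$, the first row of (6) lets us choose $\xi$ continuously in $\omega$.

With $q=(\sqrt r,\,i/\sqrt r)^T/\sqrt2$, we have $\Lambda=e^{i\varphi}qq^*+e^{-i\varphi}\bar q\bar q^*$. Thus $\Lambda$ and $D$ give equality in Lemma 3, with $\tau=\eta$ and condition number $r^4$. Define

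$$U_+=I-(1-e^{-2i\eta})\frac{qq^*}{\|q\|^2},\qquad U_-=\overline{U_+},\qquad w=\frac{\|q\|^2}{2\sin\eta}.$$

Then $U_\pm$ are unitary, $U_\pm^m=I$, and

$$\Lambda=w(I-U_+)+w(I-U_-).\tag{7}$$

*Step 2: approximation by a sum of short cycles.* Let $\mathbb P$ be the uniform probability measure on the unit sphere of $\mathbb C^2$. Partition the sphere into $N$ cells $E_j$ of equal measure and small diameter. For example, use equal boxes in the coordinates $(\sqrt a\,e^{i\psi_1},\sqrt{1-a}\,e^{i\psi_2})$, in which $\mathbb P$ is uniform. Define

$$a_{jk}=Nw\sum_\pm\mathbb P\{u\in E_j:U_\pm^{-1}u\in E_k\},$$

and let $L_\omega$ be the corresponding Laplacian. It depends continuously on $\omega$, because rotations act continuously on $L^2(\mathbb P)$. All row and column sums of $(a_{jk})$ equal $2w$, so $\|L_\omega\|\le4w$.

The orbit $u,U_\pm^{-1}u,\dots,U_\pm^{-m}u=u$ traces a closed walk of length $m$ on the cells. By invariance of $\mathbb P$, each probability defining $a_{jk}$ is $1/m$ times the expected number of steps from $j$ to $k$ in this walk. A closed walk splits into loops and simple cycles, and loops do not affect a Laplacian. So $L_\omega$ is a nonnegative combination of matrices $I-Q_C$ with $|C|\le m$.

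Pick $u_j\in E_j$ and define $J_0:\mathbb C^2\to\mathbb C^N$ by $(J_0v)_j=\sqrt{2/N}\,u_j^*v$. Since $\int uu^*\,d\mathbb P=I/2$, we have $J_0^*J_0\to I$ as the diameters tend to zero.

If $u\in E_j$ and $U_\pm^{-1}u\in E_k$, then $u_k$ is within two diameters of $U_\pm^{-1}u_j$. Moreover, $(U_\pm^{-1}u_j)^*v=u_j^*U_\pm v$. By (7), it follows that $\|L_\omega J_0-J_0\Lambda\|\to0$.

Put $J=J_0(J_0^*J_0)^{-1/2}$. Given $\delta>0$, we may therefore fix the partition so that

$$J^*J=I,\qquad\|L_\omega^2J-J\Lambda^2\|\le\delta .\tag{8}$$

*Step 3: exact singularity.* Put $\sigma=(\sqrt\kappa\,|Z|)^{1/2}$, $x=J\xi$, and

$$y=-\big(PI+\sigma L_\omega+Z^{-1}\sigma^2L_\omega^2\big)x .$$

By (6) and (8),

$$y=\sqrt\kappa\,e^{i(\omega-\omega')}JD\xi+O(\delta+\sqrt\varepsilon),$$

with a constant independent of $N$. Also $\sqrt\kappa\,\xi^*D\xi\ge1$. For small $\delta$ and $\varepsilon$, the continuous function $\omega\mapsto\operatorname{Im}(x^*y)$ thus has opposite signs at the ends of $\mathcal I$. Fix a zero $\omega$. There $|\omega-\omega'|=O(\delta+\sqrt\varepsilon)$.

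The Hermitian matrix $H'=\sqrt\kappa\,\big(I+J(D-I)J^*\big)$ has its spectrum in a fixed compact subset of $(1,\kappa)$. The residual $e=y-H'x$ is $O(\delta+\sqrt\varepsilon)$, and $x^*e$ is real. So

$$H_0=H'+ex^*+xe^*-(x^*e)xx^*$$

is Hermitian and maps $x$ to $y$. For small $\delta$ and $\varepsilon$, it satisfies $I\preceq H_0\preceq\kappa I$. We obtain

$$\big(PI+H_0+\sigma L_\omega+Z^{-1}(\sigma L_\omega)^2\big)x=0 .\tag{9}$$

*Step 4: making the Hessian local.* The matrix $H_0$ couples all cells, so one more construction is needed. Write $\sigma L_\omega=\sum_Cw_C(I-Q_C)$ with $w_C>0$. The sum is nonempty by (8). Taking traces gives $\sum_Cw_C\le\sigma Nw$, which is at most $1$ if $\varepsilon$ is chosen small after $N$ is fixed.

Let $G$ be the finite group generated by the matrices $Q_C$. Take one agent for each $g\in G$, and define

$$(\widetilde Lv)_g=\sum_Cw_C(v_g-v_{gQ_C}),\qquad H_g=gH_0g^T .$$

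This Cayley graph is strongly connected and has degree at most $1$. It belongs to $\mathcal G_m$, because right multiplication by $Q_C$ splits $G$ into cycles of length $|C|$.

For any $v\in\mathbb C^N$, the operator $\widetilde L$ maps $(gv)_g$ to $(g\sigma L_\omega v)_g$. So (9) shows that $(gx)_g$ is a null vector of $PI+\operatorname{diag}(H_g)+\widetilde L+Z^{-1}\widetilde L^2$.

Finally, replace $H_g$ by the real symmetric matrix

$$\begin{pmatrix}\operatorname{Re}H_g&-\operatorname{Im}H_g\\ \operatorname{Im}H_g&\operatorname{Re}H_g\end{pmatrix},$$

where real and imaginary parts are entrywise. It has the same eigenvalues and maps $(v,-iv)$ to $(H_gv,-iH_gv)$. This gives the required normalized instance, with $d=2N$. ∎

Lemma 4 restricts the phase of any successful dual kernel. A bound on phase limits how fast gain can grow, which is the idea behind Bode's gain–phase relation [17]. We use Harnack's inequality for this step.

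**Theorem 3.** *Let $m\ge3$ and $\kappa\ge1$. Suppose that one pair of kernels makes (2) converge on every normalized instance of $\mathcal P(m,\kappa)$. Then:*

1. *$\kappa\le\kappa_m$.*
2. *If the error is $O(t^{-p})$ on every such instance, with $0<p<1$, then $p\le p^*(m,\kappa)$.*

*For $\kappa=1$, the hypotheses are needed only for normalized weighted rings of $m$ agents with $d=1$.*

*Proof.* Convergence implies $\hat k_1\not\equiv0$. Put $P=1/\hat k_1$. For large $\operatorname{Re}s$, away from the poles of $P$,

$$\big(PI+H+L+\hat k_2L^2\big)\,s\hat\theta=b .\tag{10}$$

Take the undirected ring of $m$ agents with weights $1/2$, $d=1$, and $H_i=1$. Let $l_0>0$ be one of its Laplacian eigenvalues. For $b=\mathbf 1$ we have $s\hat\theta=T_0b$, and for an eigenvector $b$ belonging to $l_0$ we have $s\hat\theta=T_1b$, where

$$T_0=\frac1{P+1},\qquad T_1=\frac1{P+1+l_0+l_0^2\hat k_2}.$$

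The trajectories are bounded and real. So $T_0$ and $T_1$ extend holomorphically to $\operatorname{Re}s>0$ and are real on the positive axis. Neither is identically zero. Thus $P$ and $\hat k_2$ extend meromorphically to this half-plane. Equation (10) continues with them, so its matrix is invertible away from their poles, for every normalized instance.

Fix $\psi\in(0,\pi/2)$. By the final value theorem, $T_0\to1$ and $T_1\to0$ as $s\to0$ in $|\arg s|\le\psi$. Consequently $P\to0$ there, and

$$Z:=\frac1{\hat k_2}=\frac{l_0^2\,T_1}{1-(P+1+l_0)T_1}\longrightarrow0 .\tag{11}$$

Both $P$ and $Z$ are holomorphic at all sufficiently small points of this sector.

Let $\omega_0$ be any phase covered by Lemma 4. By invertibility, the nonzero values of $Z(s)$ avoid an open angle about the direction $\omega_0$ for all sufficiently small $s$ in the sector.

The choice $\omega_0=\pi$ is always allowed. By the open mapping theorem, $Z$ then has no zeros at small points of the sector. Being real on the axis, it satisfies $Z(\sigma)>0$ for small $\sigma>0$. If $\kappa>\kappa_m$, then $K\cos\eta>1$ and $\omega_0=0$ is also allowed. This contradiction proves part 1.

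For part 2, take $\omega_0\in(\pi p^*/2,\pi)$ with $\omega_0\ne2\eta$. By (1), Lemma 4 covers both $\pm\omega_0$. Connectedness gives $|\arg Z|<\omega_0$ on a truncated sector $\{|\arg s|<\psi,\ 0<|s|<r_0\}$. Therefore

$$u(\xi)=\operatorname{Re}\Big[Z\big(\xi^{2\psi/\pi}\big)^{\pi/(2\omega_0)}\Big]$$

is positive and harmonic on a disk $|\xi-R|<R$, for some $R>0$. Harnack's inequality gives $u(\xi)\ge\xi\,u(R)/(2R)$ for $0<\xi<R$. Hence, for some $c_0>0$ and all small $\sigma>0$,

$$Z(\sigma)\ge c_0\,\sigma^{\omega_0/\psi}.$$

On the other hand, an error $O(t^{-p})$ with $p<1$ gives

$$|T_1(\sigma)|\le C\sigma\int_0^\infty e^{-\sigma t}t^{-p}\,dt=O(\sigma^p).$$

By (11), $Z(\sigma)=O(\sigma^p)$, and so $p\le\omega_0/\psi$. Letting $\omega_0\downarrow\pi p^*/2$ and $\psi\uparrow\pi/2$ yields $p\le p^*$.

When $\kappa=1$, every phase used above has $|\omega_0|>2\eta$, so only rings are needed. ∎

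**Corollary 1.** *Consider the dynamics (2) with one fixed pair of kernels.*

1. *For $m\ge6$ and $1\le\kappa<\kappa_m$, the largest $p$ for which the error can be $O(t^{-p})$ throughout $\mathcal P(m,\kappa)$ is $p^*(m,\kappa)$.*
2. *For shared Hessians and all strongly connected weight-balanced graphs on $n\ge5$ agents, the largest such exponent is $4/n$. For $2\le n\le4$, exponential convergence is possible.*

*Both optimal exponents are attained by Algorithm 1 with $c=1/4$ and both orders equal to the exponent. In part 1, and in part 2 with $n\ge5$, no kernels with rational Laplace transforms converge on every instance.*

*Proof.* The stated exponents are below $1$, so Theorem 3 excludes all larger ones.

In part 1 we have $p^*<1-2/m$ unless $(m,\kappa)=(6,1)$, so Theorem 2 gives attainment. The exceptional case and part 2 follow from Theorem 1, since for $c=1/4$ the second condition in (4) reads $\alpha=\beta\le4/m$. For $n\le4$ it permits $\alpha=\beta=1$.

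With rational transforms, each component of $\theta$ is a finite sum of polynomials times exponentials. If such a sum converges, it converges exponentially. This gives the claim for $n\le4$. In the other cases it would contradict Theorem 3. ∎

## 4. Examples

**The algorithm of [2].** Let $c=1$ and let the Hessian be shared. On undirected graphs, Theorem 1 gives the exact region

$$\alpha+\beta\le2\qquad\text{or}\qquad\alpha=\beta\le4/3,$$

which contains both regions stated in [2]. For $m=3,4,5,6$, the largest admissible common orders are $1$, $5/6$, $11/15$, and $2/3$. For $m\ge6$, the unmodified algorithm with $\alpha=\beta=4/m$ already has the optimal exponent.

**A ring of six agents.** Take the directed ring with unit weights, $d=1$, $H_i=1$, and $c=1$. One Laplacian eigenvalue is $l=e^{-i\pi/3}$. The polynomial $z^2+(1+l)z+l^2$ has the root $z\approx0.192+0.548i$. So the integer order algorithm diverges for some rewards. With $\alpha=\beta=2/3$, the error is $O(t^{-2/3})$ for all rewards.

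**Unequal Hessians.** Table 1 evaluates (1). As $m\to\infty$, we have $\kappa_m=1+4\pi/m+O(m^{-2})$. Long cycles therefore leave little room for disagreement between the local Hessians.

*Table 1: Optimal exponents. A dash means that no pair of kernels converges on every instance.*

| $m$ | $\kappa_m$ | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ |
|---|---|---|---|---|
| 6 | 9 | 0.667 | 0.633 | 0.517 |
| 8 | 5.02 | 0.500 | 0.451 | 0.256 |
| 10 | 3.59 | 0.400 | 0.336 | – |
| 20 | 1.88 | 0.200 | – | – |

## 5. Conclusion

We found the exact orders in $(0,2)^2$ for which the dynamics of [2] converge with a shared Hessian on every graph built from cycles of length at most $m$. For quadratic costs with $m\ge6$ and $\kappa<\kappa_m$, the best exponent over all fixed kernels in this scheme is $p^*(m,\kappa)$, and Caputo kernels attain it. For every $m\ge3$, convergence on all instances is possible when $\kappa<\kappa_m$ and impossible when $\kappa>\kappa_m$.

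We have not settled the optimal rate when $m\in\{3,4,5\}$, the Hessians are unequal, and $p^*\ge1-2/m$. There Theorem 2 gives only the exponents below $1-2/m$. At $\kappa=\kappa_m$, Theorem 3 excludes every positive exponent but leaves slower convergence open.
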